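# The proximal point exponential penalty method for linear programming with unbounded optimal sets and conditionally summable residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration

$$\frac{u^k-u^{k-1}}{\lambda_k}\in-\partial_{\varepsilon_k}f_k(u^k)+\nu^k,\qquad f_k(x)=c^{\mathrm T}x+r_k\sum_{i}\exp[(A_ix-b_i^k)/r_k],$$

for an arbitrary solvable linear program $\min\{c^{\mathrm T}x:Ax\le b\}$, with $r_k\to0^+$, $b^k\to b$ and $\sum\lambda_k=\infty$. We assume that $\sum\lambda_k\varepsilon_k<\infty$ and that $\sum\lambda_k\nu^k$ converges, not necessarily absolutely. We prove that $u^k$ converges to an optimal point if and only if the optimal set is bounded modulo $\operatorname{Ker}A$ or $\sum\lambda_k e^{-t/r_k}<\infty$ for some $t>0$. Otherwise $u^k$ escapes to infinity in an explicit direction. For bounded $\varepsilon_k$, our conditions on the stepsizes and errors are necessary for convergence on all solvable linear programs. We also prove convergence of the multipliers when $r_k-r_{k-1}=o(\lambda_k)$, $\nu^k\to0$ and $\varepsilon_k+\|b^k-b\|=o(r_k)$, even if $u^k$ diverges.

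**Key words.** proximal point – exponential penalty – linear programming – Skorokhod problem

## 1. Introduction and main results

Let $A$ be an $m\times n$ matrix with rows $A_i$, and let

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x: Ax\le b\}\tag{P}$$

be a linear program with optimal value $v(P)$ and optimal set $S(P)\neq\emptyset$. Its exponential penalty is

$$f(x,r)=c^{\mathrm T}x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r],\qquad r>0 .$$

If $S(P)$ is bounded, the minimizer of $f(\cdot,r)$ tends to the *centroid* $x^*$ as $r\to0$ [9]. This is the point of $S(P)$ whose slacks $s_i(x)=b_i-A_ix$, listed in increasing order, form the lexicographically largest vector.

The method we study takes one inexact proximal step per penalty parameter $r_k>0$. We allow step $k$ to use an estimate $b^k$ of the right-hand side. Thus

$$\frac{u^k-u^{k-1}}{\lambda_k}\in-\partial_{\varepsilon_k}f_k(u^k)+\nu^k,\qquad f_k(x)=c^{\mathrm T}x+r_k\sum_{i=1}^m\exp[(A_ix-b^k_i)/r_k],\tag{PE}$$

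with stepsizes $\lambda_k>0$, tolerances $\varepsilon_k\ge0$ and residuals $\nu^k\in\mathbb R^n$. Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential.

For $b^k=b$, Alvarez and Cominetti [3, Theorem 1] proved that $u^k$ converges to an optimal point whenever $S(P)$ is bounded, $r_k\to0$, $\sum\lambda_k=\infty$ and $\sum\lambda_k(\varepsilon_k+\|\nu^k\|)<\infty$. Our purpose is to remove the boundedness of $S(P)$ and the absolute summability of the residuals, and to find the conditions that replace them.

The answer depends on the penalty parameters only through the number

$$M=\inf\Big\{t>0:\sum_k\lambda_ke^{-t/r_k}<\infty\Big\}\in[0,\infty].$$

Let $R=\{d:c^{\mathrm T}d=0,\ Ad\le0\}$ be the recession cone of $S(P)$, and put

$$I_+=\{i: A_id<0\text{ for some }d\in R\}.$$

Then $I_+=\emptyset$ exactly when $S(P)$ is bounded modulo $\operatorname{Ker}A$. If $I_+\ne\emptyset$, let $d^*$ be the element of least norm in $\{d\in R:A_id\le-1\text{ for all } i\in I_+\}$.

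**Theorem 1.** *Suppose that $S(P)\neq\emptyset$, and let $u^k$ satisfy (PE) with*

(a) *$r_k\to0$ and $b^k\to b$,*

(b) *$\sum\lambda_k=\infty$,*

(c) *$\sum\lambda_k\varepsilon_k<\infty$, and the series $\sum\lambda_k\nu^k$ converges.*

*Then $\operatorname{dist}(u^k,S(P))\to0$, and the following hold.*

(i) *If $I_+=\emptyset$ or $M<\infty$, then $u^k$ converges to some $u^\infty\in S(P)$.*

(ii) *If $I_+\neq\emptyset$ and $M=\infty$, then $\|u^k\|\to\infty$ and $u^k/\|u^k\|\to d^*/\|d^*\|$, while $A_iu^k$ converges for each $i\notin I_+$.*

(iii) *If $S(P)$ is bounded, then $\min\{s_i(u^\infty),M\}=\min\{s_i(x^*),M\}$ for all $i$. In particular, $u^\infty=x^*$ when $M=\infty$.*

For example, let $\lambda_k\equiv1$. Then $M=0$ for $r_k=k^{-a}$ with $a>0$, $M=\rho$ for $r_k=\rho/\ln(k+1)$, and $M=\infty$ for $r_k=1/\sqrt{\ln(k+1)}$.

No rate is required of $b^k\to b$. The condition on $\nu^k$ holds almost surely when $\nu^k$ is a martingale difference sequence with bounded variance and $\sum\lambda_k^2<\infty$. Theorem 1 therefore covers persistent noise in $c$ and sample averages for $b$. Since it applies to each realization, $r_k$ may depend on the observations.

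The assumptions are sharp in the following sense.

**Proposition 1.** *Fix sequences $r_k\to0^+$, $\lambda_k>0$, $\nu^k\in\mathbb R^n$ and a bounded sequence $\varepsilon_k\ge0$, and take $b^k=b$. The following are equivalent:*

1. *for every solvable linear program in $\mathbb R^n$, every sequence satisfying (PE) converges to an optimal point;*
2. *conditions (b) and (c) hold, and $M<\infty$.*

Couplings of proximal steps with penalties were studied earlier in [5, 7]. In particular, [7] gives sufficient conditions for convergence to the centroid when $r_k$ decreases slowly. The work closest to ours, besides [3], is that of Cominetti and Courdurier [8] on general penalties and convex programs; see also [2] for a hybrid method with relative errors. To our knowledge, the existing convergence theorems for arbitrary $r_k\to0$ assume a bounded optimal set, and none allows conditionally summable residuals or a right-hand side converging at an arbitrary rate. General results for nonautonomous flows, as in [4], treat unbounded optimal sets under monotonicity or summability conditions on the approximation. The non-summable errors considered in [16] lead to approximate solutions.

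Theorem 1 concerns linear programs only, so it does not contain the nonlinear results of [8]. Example 1 below shows that (c) is in fact insufficient for a general analytic convex objective.

We now pass to the dual problem

$$\min_{\mu\in\mathbb R^m}\{b^{\mathrm T}\mu: c+A^{\mathrm T}\mu=0,\ \mu\ge0\}.\tag{D}$$

Let $\mu^*$ be the unique minimizer of $\sum\mu_i(\ln\mu_i-1)$ on its optimal set $S(D)$, and define

$$\mu_i^k=\exp[(A_iu^k-b_i^k)/r_k].\tag{1}$$

**Theorem 2.** *Suppose that $S(P)\ne\emptyset$, and let $u^k$ satisfy (PE) with (a), (b) and*

(d) *$r_k-r_{k-1}=o(\lambda_k)$,*

(e) *$\varepsilon_k+\|b^k-b\|=o(r_k)$,*

(f) *either $\nu^k\to0$, or $\sum\lambda_k\nu^k$ converges and $\sum_{j>k}\lambda_j\nu^j=o(r_k)$.*

*Then $\mu^k\to\mu^*$.*

The hypotheses of [3, Theorem 2] imply these. We need neither boundedness of $S(P)$, nor monotonicity of $r_k$, nor summability of the errors, and (d) is automatic when $\inf\lambda_k>0$. The nonlinear dual theory of [1] presupposes primal convergence, whereas Theorem 2 allows $u^k$ to diverge.

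Several ideas in the proofs are borrowed. The stability estimate of Sect. 2.1 adapts the convex body method of Dupuis and Ishii [10] for the polyhedral Skorokhod problem (see also [15, 19]). We combine it with the standard almost-orbit argument (see [17]). The decomposition in Sect. 2.3 and Claim 1 follow [3, 6], with Hoffman's bound replacing compactness. Finally, $d^*$ is a maximum margin direction, of the kind found in [14, 18] for gradient descent on a fixed exponential loss.

## 2. Proof of Theorem 1: primal convergence

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_X$ is the projection onto a closed convex set $X$.

### 2.1. A general stability result

The next theorem compares a perturbed iteration with the exact one over an infinite horizon. It holds for any separable convex penalty.

**Theorem 3.** *There is a constant $K$, depending only on $A$, with the following property. Let $\varphi_{ik}$ be closed proper convex functions on $\mathbb R$, let $u^0=x^0$, and suppose that for $k\ge1$*

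$$\begin{aligned}u^k&=u^{k-1}-\lambda_k(c+A^{\mathrm T}y^k)+\lambda_k\nu^k,& y_i^k&\in\partial_{\varepsilon_k}\varphi_{ik}(A_iu^k-b_i^k),\\ x^k&=x^{k-1}-\lambda_k(c+A^{\mathrm T}\bar y^k),&\bar y_i^k&\in\partial\varphi_{ik}(A_ix^k-b_i).\end{aligned}$$

*Then*

$$\sup_k\|u^k-x^k\|\le K\Big[\sup_k\Big\|\sum_{j\le k}\lambda_j\nu^j\Big\|+\sup_k\|b^k-b\|+\Big(\sum_k\lambda_k\varepsilon_k\Big)^{1/2}\Big].\tag{2}$$

When $\varphi_{ik}$ is the indicator of $(-\infty,0]$, $b^k=b$ and $\varepsilon_k=0$, this is the known Lipschitz property of the Skorokhod map [10, 19]. The proof uses a norm whose unit ball is a convex body of the type used there. We construct it explicitly afterwards.

**Lemma 1.** *There are a norm $N$ with $\|\cdot\|\le N\le2\|\cdot\|$ and a constant $\eta>0$, depending only on $A$, such that every $z\neq0$ has a subgradient $g\in\partial N(z)$ satisfying*

$$\operatorname{sign}(A_ig)\,A_iz\ge\eta N(z)\qquad\text{whenever }A_ig\neq0.$$

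*Proof of Theorem 3.* We may assume that the bracket in (2) is finite. Let $\Delta$ be any larger number, and set

$$L=1+\max_i\|A_i\|,\qquad e^k=\sum_{j\le k}\lambda_j\nu^j,\qquad z^k=u^k-x^k-e^k.$$

Then $z^0=0$ and $z^k-z^{k-1}=-\lambda_kA^{\mathrm T}(y^k-\bar y^k)$. The numbers $\xi_i^k=(A_iu^k-b_i^k)-(A_ix^k-b_i)$ satisfy

$$|\xi_i^k-A_iz^k|\le L\Delta,\qquad (y_i^k-\bar y_i^k)\,\xi_i^k\ge-\varepsilon_k .\tag{3}$$

The second inequality is the sum of the two subgradient inequalities for $\varphi_{ik}$.

Suppose that $N(z^k)>(L+1)\Delta/\eta$, and take $g\in\partial N(z^k)$ from Lemma 1. Note that $\|g\|\le2$. If $A_ig\ne0$, then (3) gives $\operatorname{sign}(A_ig)\,\xi_i^k\ge\Delta$, and hence

$$(y_i^k-\bar y_i^k)A_ig=(y_i^k-\bar y_i^k)\,\xi_i^k\,\frac{|A_ig|}{|\xi_i^k|}\ge-\frac{2L\varepsilon_k}{\Delta}.$$

Summing over $i$, we get $N(z^k)-N(z^{k-1})\le\langle g,z^k-z^{k-1}\rangle\le2mL\lambda_k\varepsilon_k/\Delta$. Thus, in all cases,

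$$N(z^k)\le\max\big\{(L+1)\Delta/\eta,\ N(z^{k-1})+2mL\lambda_k\varepsilon_k/\Delta\big\}.$$

Since $\sum\lambda_k\varepsilon_k\le\Delta^2$, induction yields $N(z^k)\le[(L+1)/\eta+2mL]\Delta$. As $\|e^k\|\le\Delta$, letting $\Delta$ decrease to the bracket proves (2) with $K=1+(L+1)/\eta+2mL$. □

*Proof of Lemma 1.* The case $A=0$ is trivial. Zero rows impose no condition, and rescaling the other rows only changes $\eta$. We may therefore assume $\|A_i\|=1$ for all $i$.

Let $\mathcal V$ be the finite family consisting of $\mathbb R^n$ and all intersections of the hyperplanes $\operatorname{Ker}A_i$. Let $\gamma\in(0,1]$ be the least nonzero value of $\|\Pi_VA_i^{\mathrm T}\|$ over all $V\in\mathcal V$ and all $i$. Define

$$\rho_V=(\gamma/3)^{1+\dim V},\qquad N(z)=\max_{V\in\mathcal V}\frac{\|\Pi_Vz\|}{\sqrt{1-\rho_V^2}} .$$

This is a norm, and $\|z\|\le N(z)\le2\|z\|$.

By homogeneity, assume $N(z)=1$. Let $V$ attain the maximum and put $v=\Pi_Vz$. Then $\|v\|^2=1-\rho_V^2$, and $\|z\|\le 1$ gives $\|z-v\|\le\rho_V$. The vector $g=v/\|v\|^2$ belongs to $\partial N(z)$, because $\langle g,z\rangle=1$ and $\langle g,z'\rangle\le\|\Pi_Vz'\|/\|v\|\le N(z')$ for all $z'$.

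Suppose that $A_iv\ne0$. Then $a=\Pi_VA_i^{\mathrm T}\neq0$. The orthogonal complement of $a$ in $V$ is $W=V\cap\operatorname{Ker}A_i\in\mathcal V$, which has dimension $\dim V-1$. Therefore

$$\frac{(A_iv)^2}{\|a\|^2}=\|v\|^2-\|\Pi_Wz\|^2\ge\rho_W^2-\rho_V^2\ge\frac{8\rho_V^2}{\gamma^2}.$$

It follows that $|A_iv|\ge2\rho_V$. Since $|A_i(z-v)|\le\rho_V$, we obtain $\operatorname{sign}(A_iv)A_iz\ge\rho_V$. The lemma holds with $\eta=(\gamma/3)^{n+1}$. □

### 2.2. Two distance estimates

The following lemmas serve both the primal and the dual analysis.

**Lemma 2.** *Let $w^k=w^{k-1}-\tau_kg^k$ with $\tau_k>0$ and $\sum\tau_k=\infty$. Let $X_k$ be nonempty closed convex sets, and put $p^k=\Pi_{X_k}w^k$ and $D_k=\|w^k-p^k\|$. Suppose that, for some $\kappa>0$ and some sequence $t_k>0$,*

$$\sup_{x\in X_{k-1}}\operatorname{dist}(x,X_k)+|t_k-t_{k-1}|=o(\tau_k),\qquad\langle g^k,w^k-p^k\rangle\ge\kappa D_k-o(t_k).$$

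*Then $D_k=o(t_k)$.*

*Proof.* Fix $\delta>0$ and put $\theta_k=D_k-\delta t_k$. Suppose that $k$ is large and $\theta_k>0$. The vector $(w^k-p^k)/D_k$ is a subgradient of $\operatorname{dist}(\cdot,X_k)$ at $w^k$, and its scalar product with $g^k$ is at least $\kappa/2$. Hence

$$D_k+\kappa\tau_k/2\le\operatorname{dist}(w^{k-1},X_k)\le D_{k-1}+o(\tau_k).$$

So, for large $k$, $\theta_k>0$ implies $\theta_k\le\theta_{k-1}-\kappa\tau_k/4$. Since $\sum\tau_k=\infty$, there are arbitrarily large $k$ with $\theta_k\le0$. By the same implication, $\theta_k$ cannot become positive again. Thus $D_k\le\delta t_k$ for all large $k$. □

We use Hoffman's bound [13]: for each matrix $B$ there is a constant $H$ such that

$$\operatorname{dist}(x,\{z:Bz\le\beta\})\le H\max_i(B_ix-\beta_i)^+$$

for all $x$ and all $\beta$ for which this polyhedron is nonempty.

**Lemma 3.** *Let $y\in S(D)$ and $I=\{i:y_i>0\}$. For $\beta\in\mathbb R^m$ put*

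$$Z(\beta)=\{x:A_ix=\beta_i\ (i\in I),\ A_ix\le\beta_i\ (i\notin I)\}.$$

*Then $Z(b)=S(P)$. Moreover, there are $\kappa,C>0$ such that, for all $x$, all $r>0$ and all $\beta$ with $Z(\beta)\ne\emptyset$,*

$$\kappa\operatorname{dist}(x,Z(\beta))\le f(x,r)-v(P)+C(r+\|\beta-b\|).$$

*Proof.* Duality gives $c^{\mathrm T}x-v(P)=-y^{\mathrm T}(Ax-b)$. This shows that $Z(b)=S(P)$ and that

$$f(x,r)-v(P)=r\sum_{i=1}^m(e^{\zeta_i}-y_i\zeta_i),\qquad\zeta=(Ax-b)/r.\tag{4}$$

For $i\in I$, the function $e^t-y_it-\min\{y_i,1\}|t|$ is bounded below. For $i\notin I$ we use $e^t\ge t^+$. Hence, for some $\kappa_0,C_0>0$,

$$f(x,r)-v(P)\ge\kappa_0\Big[\sum_{i\in I}|A_ix-b_i|+\sum_{i\notin I}(A_ix-b_i)^+\Big]-C_0r .$$

Replacing $b$ by $\beta$ changes the bracket by at most $\sqrt m\,\|\beta-b\|$. Hoffman's bound now gives the result. □

### 2.3. Proof of Theorem 1

We first treat the exact iteration, in which $b^k=b$, $\varepsilon_k=0$ and $\nu^k=0$:

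$$u^k=u^{k-1}-\lambda_k\nabla f(u^k,r_k)=u^{k-1}-\lambda_k(c+A^{\mathrm T}\mu^k).\tag{5}$$

Let $p^k=\Pi_{S(P)}u^k$. Since $f(p^k,r_k)\le v(P)+mr_k$, convexity and Lemma 3 give

$$\langle\nabla f(u^k,r_k),u^k-p^k\rangle\ge\kappa\|u^k-p^k\|-(C+m)r_k.$$

Lemma 2 with $X_k=S(P)$ and $t_k=1$ shows that $\operatorname{dist}(u^k,S(P))\to0$. In particular, $c^{\mathrm T}u^k$ converges.

Let $J$ be the set of indices $i$ for which $A_iu^k$ has no finite limit. The vector $c$ lies in the range of $A^{\mathrm T}$, and hence so does $u^k-u^0$. As $A$ is injective on this range, $u^k$ converges if and only if $J=\emptyset$.

Assume for Claims 1 and 2 that $J\neq\emptyset$. Let

$$E=\{d:c^{\mathrm T}d=0,\ A_id=0\text{ for } i\notin J\},$$

and write $u^k=v^k+w^k$ with $v^k\in E^\perp$ and $w^k\in E$. Then $v^k$ has a limit $v^\infty$. For $i\in J$ put

$$a_i=\Pi_EA_i^{\mathrm T},\qquad\beta_i=b_i-A_iv^\infty,\qquad\pi_i^k=\mu_i^k\Big/\sum_{l\in J}\mu_l^k.$$

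Projecting (5) onto $E$ gives

$$w^k=w^{k-1}-\tau_kg^k,\qquad\tau_k=\lambda_k\sum_{i\in J}\mu_i^k,\qquad g^k=\sum_{i\in J}\pi_i^ka_i .$$

The vectors $g^k$ lie in the polytope $Q=\operatorname{conv}\{a_i:i\in J\}$. Since $w^k$ does not converge, $T_k=\sum_{j\le k}\tau_j$ tends to infinity.

Define $h(w)=\max_{i\in J}(A_iw-\beta_i)$ on $E$. If $A_iu^k-b_i$ lies $t$ below $\max_{l\in J}(A_lu^k-b_l)$, then $\pi_i^kt\le te^{-t/r_k}\le r_k$. Also $A_iu^k-b_i=A_iw^k-\beta_i+o(1)$. Consequently $\sum_{i\in J}\pi_i^k(A_iw^k-\beta_i)\ge h(w^k)-\delta_k$ with $\delta_k\to0$, and so

$$\langle g^k,w^k-w\rangle\ge h(w^k)-h(w)-\delta_k\qquad\text{for all }w\in E.\tag{6}$$

Let $q$ be the element of least norm in $Q$, and write it as a convex combination $q=\sum_{i\in J}\bar\pi_ia_i$. Then

$$h(w)\ge\langle q,w\rangle-\sum_{i\in J}\bar\pi_i\beta_i\quad(w\in E),\qquad\langle g-q,q\rangle\ge0\quad(g\in Q).\tag{7}$$

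**Claim 1.** $q\ne0$.

Otherwise (7) shows that the polyhedral function $h$ is bounded below. It then attains its minimum $h^*$ on a nonempty polyhedron $X\subset E$. By Hoffman's bound, $h(w)-h^*\ge\kappa'\operatorname{dist}(w,X)$ on $E$ for some $\kappa'>0$. Inequality (6) and Lemma 2 give $\operatorname{dist}(w^k,X)\to0$.

Some $i\in J$ satisfies $A_iw-\beta_i=h^*$ on all of $X$. If not, we could choose for each $i$ a point of $X$ where $A_iw-\beta_i<h^*$, and the average of these points would have $h<h^*$. For this index $A_iw^k$ converges, and hence so does $A_iu^k$. This contradicts $i\in J$.

**Claim 2.** *We have $u^k/T_k\to-q\in R$ and $A_iu^k\to-\infty$ for $i\in J$. Moreover, $J\subset I_+$ and $M=\infty$.*

Take $w=0$ in (6). With the first inequality in (7), this gives $\langle g^k-q,w^k\rangle\ge-C'$ for a constant $C'\ge 0$. Put $z^k=w^k+T_kq$. The second inequality in (7) then gives $\langle g^k-q,z^k\rangle\ge-C'$, so

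$$\|z^k\|^2-\|z^{k-1}\|^2\le2\langle z^k-z^{k-1},z^k\rangle=-2\tau_k\langle g^k-q,z^k\rangle\le2C'\tau_k .$$

Thus $\|z^k\|=O(\sqrt{T_k})$ and $u^k/T_k\to-q$.

For $i\in J$ we have $A_iq=\langle a_i,q\rangle\ge\|q\|^2>0$, so $A_iu^k\to-\infty$. Since $q\in E$, it also follows that $-q\in R$ and $J\subset I_+$. Finally, for each $t>0$ we have $\tau_k\le m\lambda_ke^{-t/r_k}$ for all large $k$. As $\sum\tau_k=\infty$, this forces $M=\infty$.

Claim 2 proves (i) for the exact iteration.

**Claim 3.** *Assertion (ii) holds for the exact iteration.*

Let $I_+\ne\emptyset$ and $M=\infty$. By (5),

$$\langle d,u^k-u^{k-1}\rangle=\lambda_k\sum_{l=1}^m\mu_l^k(-A_ld)\qquad\text{whenever }c^{\mathrm T}d=0.\tag{8}$$

Suppose there is an index $i\in I_+\setminus J$, and choose $d\in R$ with $A_id=-1$. The right side of (8) is at least $\lambda_k\mu_i^k$. Since $A_iu^k$ is bounded and $M=\infty$, we have $\sum\lambda_k\mu_i^k=\infty$. So $u^k$ diverges, $J\ne\emptyset$, and Claim 2 applies. It gives $\mu_l^k/\mu_i^k\to0$ for $l\in J$, that is, $\lambda_k\mu_i^k/\tau_k\to\infty$. Summing (8), we find $\langle d,u^k\rangle/T_k\to\infty$, which contradicts Claim 2.

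Hence $I_+\subset J$, and Claim 2 gives $J=I_+$. It remains to identify the direction. If $d\in R$ and $A_id\le-1$ for all $i\in I_+$, then $d\in E$ and $\langle q,d\rangle=\sum\bar\pi_iA_id\le-1$. Therefore $\|d\|\ge1/\|q\|$. The vector $-q/\|q\|^2$ satisfies these constraints and attains the bound, so it equals $d^*$.

**Claim 4.** *Assertion (iii) holds for the exact iteration.*

Let $B=\{i:s_i(u^\infty)\ne s_i(x^*)\}$, which we may assume nonempty, and put

$$t=\min_{i\in B}\min\{s_i(u^\infty),s_i(x^*)\}.$$

We must show that $t\ge M$. Some $i\in B$ has $s_i(u^\infty)=t$. Otherwise $u^\infty$ would have the same slacks below $t$ as $x^*$, and fewer slacks equal to $t$, contrary to the lexicographic maximality of $x^*$.

Apply (8) to $d=x^*-u^\infty$, for which $-A_ld=s_l(x^*)-s_l(u^\infty)$. The terms with $l\notin B$ vanish. Those with $l\in B$ and $s_l(u^\infty)=t$, including $l=i$, are positive. The remaining ones have $\mu_l^k=o(\mu_i^k)$. Thus, for large $k$,

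$$\langle d,u^k-u^{k-1}\rangle\ge\tfrac12|A_id|\,\lambda_k\mu_i^k.$$

Since $u^k$ converges, $\sum\lambda_k\mu_i^k<\infty$. For every $t'>t$ we have $\mu_i^k\ge e^{-t'/r_k}$ for large $k$. Hence $M\le t$.

**The inexact iteration.** Now let $u^k$ satisfy (PE) with (a)–(c), and put $\varphi_{ik}(s)=r_ke^{s/r_k}$. These functions are finite, so the sum and chain rules [12, Theorems XI.3.1.1 and XI.3.2.1] apply. They show that each element of $\partial_{\varepsilon_k}f_k(u^k)$ has the form $c+A^{\mathrm T}y$ with $y_i\in\partial_{\varepsilon_k}\varphi_{ik}(A_iu^k-b_i^k)$.

For each $j$, let $(x^{j,k})_{k\ge j}$ be the exact iteration started at $x^{j,j}=u^j$. Theorem 3 applied from index $j$, together with (a) and (c), gives

$$\omega_j:=\sup_{k\ge j}\|u^k-x^{j,k}\|<\infty,\qquad\omega_j\to0.\tag{9}$$

Discarding finitely many steps does not change $M$, so the theorem holds for each sequence $x^{j,\cdot}$. In particular, $\limsup_k\operatorname{dist}(u^k,S(P))\le\omega_j$ for every $j$, and this distance tends to zero.

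In case (i), $\limsup_{k,l}\|u^k-u^l\|\le2\omega_j$ for every $j$, so $u^k$ converges to some $u^\infty\in S(P)$. The limit of $x^{j,\cdot}$ lies within $\omega_j$ of $u^\infty$, so (iii) follows by continuity. In case (ii), the same Cauchy argument applies to $A_iu^k$ for $i\notin I_+$. The other assertions of (ii) follow because $u^k-x^{0,k}$ is bounded. □

*Remark 1.* Estimate (9) holds for any penalties $\varphi_{ik}$ as in Theorem 3. Suppose the corresponding exact iteration is well defined and converges to a point of $S(P)$ from every starting point and index. Then the perturbed iteration of Theorem 3 also converges to a point of $S(P)$, provided that $b^k\to b$ and (c) holds.

*Remark 2.* The freedom in $b^k$ also covers the explicit scheme

$$u^k-u^{k-1}=\sigma(u^{k-1}-u^{k-2})-\lambda_k\nabla f(u^{k-1},r_k),\qquad0\le\sigma<1,$$

provided that $r_k\to0$, (b) holds and $u^k-u^{k-1}\to0$. Indeed, $z^k=u^k+\frac{\sigma}{1-\sigma}(u^k-u^{k-1})$ satisfies (PE) with stepsizes $\lambda_k/(1-\sigma)$, $\varepsilon_k=0$, $\nu^k=0$ and $b^k=b+A(z^k-u^{k-1})\to b$. Since $z^k-u^k\to0$, the conclusions of Theorem 1 hold for $u^k$.

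### 2.4. Sharpness of the assumptions

*Proof of Proposition 1.* Theorem 1 shows that 2 implies 1. Assume 1. Sequences generated with exact gradients satisfy (PE) for any tolerances, and we apply 1 to such sequences for three programs.

- For $c=0$, $A=0$ and $b=1$, we have $u^k=u^0+\sum_{j\le k}\lambda_j\nu^j$. So $\sum\lambda_k\nu^k$ converges.
- For $\min\{x_1:-x_1\le0\}$, we have $u_1^k\ge u_1^0-\sum_{j\le k}\lambda_j(1-\nu_1^j)$. If $\sum\lambda_k<\infty$ and $u_1^0$ is large, this stays away from $0$. So (b) holds.
- For $\min\{0:x_1\le0\}$, Theorem 1(ii) with zero tolerances now gives $M<\infty$.

It remains to exclude $\sum\lambda_k\varepsilon_k=\infty$. Suppose this sum diverges. By dominated convergence, there is $t_0>0$ with $\sum\lambda_ke^{-t_0/r_k}\le1$. Put

$$B=1+\sup_k\Big|\sum_{j\le k}\lambda_j\nu_1^j\Big|,\qquad L=B+1+t_0,$$

and consider $\min\{0:|x_1|\le L\}$. Its penalty is $F_k(x_1)$, where $F_k(s)=r_ke^{(s-L)/r_k}+r_ke^{(-s-L)/r_k}$. For $|s|\le B+1$ we have $|F_k'(s)|\le e^{-t_0/r_k}$.

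Let $|s|\le L$, $0\le t\le1$ and $y=e^{(s-L)/r_k}$. The Fenchel gap of the first summand of $F_k$, at the point $s$ and the slope $y+t$, equals

$$\int_y^{y+t}(r_k\ln\xi+L-s)\,d\xi\le t(r_k+2L).$$

The second summand is symmetric. Since $\varepsilon_k$ and $r_k$ are bounded, there is $\kappa>0$ such that

$$F_k'(s)+t\in\partial_{\varepsilon_k}F_k(s)\qquad\text{for }|s|\le L,\ |t|\le\kappa\varepsilon_k.\tag{10}$$

Choose $\xi_k\in[0,1]$ with $\xi_0=0$ and $|\xi_k-\xi_{k-1}|\le\kappa\lambda_k\varepsilon_k$, taking each of the values $0$ and $1$ infinitely often. Then $v_k=\xi_k+\sum_{j\le k}\lambda_j\nu_1^j$ diverges, and $|v_k|\le B$. Define $s_k$ by $s_0=0$ and

$$s_k+\lambda_kF_k'(s_k)=s_{k-1}+v_k-v_{k-1}.$$

Since $F_k'$ is increasing, $|s_k-v_k|\le|s_{k-1}-v_{k-1}|+\lambda_k|F_k'(v_k)|$. Hence $|s_k|\le B+1$. It follows that $s_k-v_k=-\sum_{j\le k}\lambda_jF_j'(s_j)$ converges, so $s_k$ diverges.

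Set $u_1^k=s_k$ and $u_l^k=\sum_{j\le k}\lambda_j\nu_l^j$ for $l>1$. By (10), this divergent sequence satisfies (PE), which contradicts 1. □

*Example 1.* Consider the minimization of

$$f_0(x,y,z)=\frac{x^2}{2+z}+\frac{y^2}{2-z}\qquad\text{subject to }|z|\le1.$$

The objective is convex and analytic for $|z|<2$, and the optimal set is a segment. Take $\lambda_k=1$, $r_k=1/k$ and $\varepsilon_k=0$. Let $z_k=\frac12\sin\sqrt k$ and $\delta_k=z_k-z_{k-1}$, so that $\delta_k\to0$.

Put $p_k=\pm(\delta_k^+)^{1/2}$ and $q_k=\pm(\delta_k^-)^{1/2}$. Choose each sign opposite to that of the preceding partial sum, so that $\sum p_k$ and $\sum q_k$ converge. At the point

$$u^k=\big((2+z_k)p_k,\ (2-z_k)q_k,\ z_k\big),$$

the gradient of the exponentially penalized objective is $g^k=(2p_k,\,2q_k,\,-\delta_k+O(e^{-k/2}))$. The residuals $\nu^k=u^k-u^{k-1}+g^k$ therefore have a convergent sum. Conditions (a)–(c) hold, but $u^k$ diverges.

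## 3. Proof of Theorem 2: dual convergence

It suffices to treat the case $\nu^k\to0$. In the other case of (f), put $e^k=\sum_{j>k}\lambda_j\nu^j$. Then $u^k+e^k$ satisfies (PE) with zero residual and right-hand side $b^k+Ae^k=b+o(r_k)$, and it has the same multipliers (1).

Let $I=\{i:\mu_i^*>0\}$ and $\alpha=\sum_{i\in I}\mu_i^*(1-\ln\mu_i^*)$, and define

$$\Psi(\zeta)=\sum_{i=1}^m(e^{\zeta_i}-\mu_i^*\zeta_i)-\alpha,\qquad G(x,r)=r\,\Psi\Big(\frac{Ax-b}{r}\Big).$$

Minimizing each summand shows that $\Psi\ge0$. It also shows that $\Psi(\zeta^k)\to0$ implies $e^{\zeta_i^k}\to\mu_i^*$ for all $i$. Our task is therefore to prove that $\Psi(\zeta^k)\to0$ for $\zeta^k=(Au^k-b^k)/r_k$.

The perspective function $G$ is jointly convex in $(x,r)$, and (4) gives $G(x,r)=f(x,r)-v(P)-\alpha r$. Since $2\Psi(\zeta)-\sum e^{\zeta_i}$ is bounded below, there is a constant $C_1$ such that

$$|\Psi(\zeta+\xi)-\Psi(\zeta)|\le C_1\|\xi\|\,(\Psi(\zeta)+1)\qquad\text{for }\|\xi\|\le1.\tag{11}$$

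Fix $\theta\in(0,1]$ and let $X(r)=\{x:G(x,r)\le\theta r\}$. We need the following properties of these sets, whose proof we postpone.

**Lemma 4.** *There are $\bar r,\kappa,C_2>0$ such that, for all $r,r'\in(0,\bar r]$, the set $X(r)$ is nonempty and*

$$G(x,r)-\theta r\ge\kappa\operatorname{dist}(x,X(r))\qquad\text{for }x\notin X(r),\tag{12}$$

$$\operatorname{dist}(x,X(r'))\le C_2|r-r'|\qquad\text{for }x\in X(r).\tag{13}$$

For large $k$, put $X_k=X(r_k)$, $p^k=\Pi_{X_k}u^k$, $D_k=\|u^k-p^k\|$ and $g^k=(u^{k-1}-u^k)/\lambda_k$. The function $G_k(x)=r_k\Psi((Ax-b^k)/r_k)$ differs from $f_k$ by a constant. Hence $g^k+\nu^k\in\partial_{\varepsilon_k}G_k(u^k)$. By (e) and (11), there is a sequence $\gamma_k\to0$ with

$$|G_k(x)-G(x,r_k)|\le\gamma_k\,(G(x,r_k)+r_k)\qquad\text{for all }x.$$

If $k$ is large and $u^k\notin X_k$, then (12) and (e) give

$$\begin{aligned}\langle g^k+\nu^k,u^k-p^k\rangle&\ge G_k(u^k)-G_k(p^k)-\varepsilon_k\\&\ge(1-\gamma_k)\,(G(u^k,r_k)-\theta r_k)-4\gamma_kr_k-\varepsilon_k\\&\ge(1-\gamma_k)\kappa D_k-o(r_k).\end{aligned}$$

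As $\nu^k\to0$, we obtain $\langle g^k,u^k-p^k\rangle\ge\kappa D_k/2-o(r_k)$. This inequality is trivial when $u^k\in X_k$. By (13) and (d), Lemma 2 applies with $\tau_k=\lambda_k$ and $t_k=r_k$. Hence $D_k=o(r_k)$.

It follows that $\zeta^k-(Ap^k-b)/r_k\to0$. Since $\Psi((Ap^k-b)/r_k)\le\theta$, inequality (11) gives $\limsup\Psi(\zeta^k)\le\theta$. As $\theta\in(0,1]$ was arbitrary, the theorem follows. □

*Proof of Lemma 4.* The function $t\ln t$ has slope $-\infty$ at $0$, so $I$ contains the support of every dual solution. The Goldman–Tucker theorem [11] provides $\hat x\in S(P)$ and $\hat\mu\in S(D)$ with $s_i(\hat x)+\hat\mu_i>0$ for all $i$. Thus $s_i(\hat x)=0$ for $i\in I$ and $s_i(\hat x)>0$ for $i\notin I$.

Every dual feasible vector supported in $I$ is optimal, by complementary slackness with $\hat x$. The Lagrange condition for $\mu^*$ therefore yields $\hat d\in\mathbb R^n$ with $A_i\hat d=\ln\mu_i^*$ for $i\in I$.

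Set $\hat\zeta_i=\ln\mu_i^*$ for $i\in I$ and $\hat\zeta_i=\ln(\theta/(2m))$ for $i\notin I$. In the notation of Lemma 3 with $y=\mu^*$, let $Z_\rho=Z(b+\rho\hat\zeta)$. For $\bar r$ small enough, $\hat x+\rho\hat d\in Z_\rho$ whenever $0<\rho\le2\bar r$. Moreover, $G(\cdot,\rho)\le\theta\rho/2$ on $Z_\rho$, so $X(\rho)\ne\emptyset$. Since $G\ge0$, Lemma 3 gives a constant $C_3>0$ such that

$$\operatorname{dist}(x,Z_\rho)\le C_3\,(G(x,r)+r+\rho)\qquad(x\in\mathbb R^n,\ r>0,\ 0<\rho\le2\bar r).\tag{14}$$

To prove (12), let $a=G(x,r)>\theta r$, $p=\Pi_{Z_r}x$ and $t=(a-\theta r)/(a-\theta r/2)$. By convexity, $x+t(p-x)\in X(r)$. Hence (14) gives

$$\operatorname{dist}(x,X(r))\le C_3\,\frac{a+2r}{a-\theta r/2}\,(a-\theta r)\le2C_3(1+2/\theta)(a-\theta r).$$

To prove (13), let $x\in X(r)$ and $r'\ne r$. Take $\rho=2r'$ if $r'>r$, and $\rho=r'/2$ if $r'<r$. Then $r'=r+t(\rho-r)$ with $t\in(0,1)$ and $t\le2|r'-r|/\max\{r,\rho\}$. By (14), the point $p=\Pi_{Z_\rho}x$ satisfies $\|p-x\|\le3C_3\max\{r,\rho\}$. Joint convexity of $G$ gives $x+t(p-x)\in X(r')$. So (13) holds with $C_2=6C_3$. □

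*Example 2.* Condition (d) cannot be weakened to $r_k-r_{k-1}=O(\lambda_k)$. Apply the exact iteration to $\min\{-2x:x\le0\}$ with $\lambda_k=1/k$ and $r_k=(2+(-1)^k)/k$. Here $\mu^*=2$, and

$$2-\mu^k=k\,(r_k\ln\mu^k-r_{k-1}\ln\mu^{k-1}).$$

If $\mu^k\to2$, the left side would tend to $0$ while the right side would equal $2(-1)^k\ln2+o(1)$. So $\mu^k$ does not converge to $\mu^*$.
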